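\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{The $2K$ claim}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\title{Subspace Structure Preservation with $K$ Projection Vectors:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labeled data lie on $K$ independent subspaces, one would like to reduce the dimension and keep the classes independent. Arpit, Nwogu and Govindaraju assert that $2K$ projection vectors suffice, and that one may take bases of $K$ planes spanned by principal vectors. The second assertion is their main theorem as printed. We show that it is false for every $K\ge3$, so it has no proof at that strength. We prove the first assertion in a few lines and in a stronger form: one explicit vector from each of the same planes is enough, for any choice of principal pairs, and the classes become the $K$ coordinate axes. The same computation shows that the original $2K$ vectors do separate almost every individual point from the other classes.
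\end{abstract}

\section{Introduction}

A union of independent subspaces is a standard model for data such as face images and motion trajectories. Algorithms built on this model are often run after dimensionality reduction, so it matters whether the reduction keeps the subspaces independent. Arpit, Nwogu and Govindaraju \cite{ANG} proposed to pair each class with the sum of the others, take the plane spanned by a principal vector pair, and project on the resulting $2K$ vectors. Their argument combines a two-subspace theorem, proved by a singular value computation, with a lemma on angles between concatenated vectors. We know of no other published argument for their main theorem, and of no earlier correction.

The idea of isolating a class by a vector orthogonal to all other classes is classical. It is the idea of a dual basis, and it underlies the orthogonal subspace projection of Harsanyi and Chang \cite{HC}. Qiu and Sapiro \cite[Section 2.3]{QS} record that $(U^TU)^{-1}U^T$ makes independent subspaces orthogonal when $U$ lists their bases. Keeping one row per class already gives a reduction to $K$ dimensions, so we claim no novelty for that existence statement.

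In this note we observe that each principal plane of \cite{ANG} contains such an isolating vector. This one fact proves a corrected main theorem (Theorem~\ref{main}) without the two-subspace theorem or the angle lemma. The hypotheses are unchanged, but the conclusion on independence concerns one direction in each plane instead of the whole plane. Section~\ref{examples} shows that a change is unavoidable.

\section{Preliminaries}

Throughout, $K\ge2$, the subspaces $S_1,\dots,S_K$ of $\R^n$ are nonzero, and $T_k=\sum_{j\ne k}S_j$. The subspaces are \emph{independent} if $S_k\cap T_k=\{0\}$ for all $k$. Equivalently, $\sum_k x_k=0$ with $x_k\in S_k$ forces every $x_k=0$. A matrix $M$ \emph{preserves independence} if $M^TS_1,\dots,M^TS_K$ satisfy the same condition. This depends only on $\ker M^T$, so it is unaffected by passing to an orthonormal basis of the column space of $M$. We write $e_1,e_2,\dots$ for standard basis vectors.

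\begin{definition}[Principal pair]
Let $S\cap T=\{0\}$. Unit vectors $u\in S$ and $v\in T$ with $\gamma=u^Tv\ge0$ form a principal pair if
\begin{equation}\label{pair}
u-\gamma v\perp T\qquad\text{and}\qquad v-\gamma u\perp S.
\end{equation}
\end{definition}

This is the usual notion \cite{BG}, and the one used in \cite{ANG}. Indeed, if $B,C$ are orthonormal bases of $S,T$ and $u=Ba$, $v=Cb$, then \eqref{pair} reads $C^TBa=\gamma b$ and $B^TCb=\gamma a$. These are the equations defining a pair of singular vectors of $B^TC$. A \emph{first} principal pair is one that maximizes $u^Tv$. Since $u\ne v$, we always have $\gamma<1$.

Now let the $S_k$ be independent. For each $k$ fix any principal pair $(u_k,v_k)$ between $S_k$ and $T_k$, and put
\[
\gamma_k=u_k^Tv_k,\qquad s_k=\|u_k-\gamma_kv_k\|=\sqrt{1-\gamma_k^2}>0.
\]
Let the columns of $P_k\in\R^{n\times2}$ be an orthonormal basis of $\spn(u_k,v_k)$, and let $P=[P_1\cdots P_K]$. In this notation, Theorem~2 of \cite{ANG} is the following statement.

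\begin{claim}
Every such matrix $P$ preserves independence.
\end{claim}

It is phrased there for a dataset whose classes lie in the $S_k$. When each class spans its subspace, the projected class spans $P^TS_k$, so the two formulations agree.

\section{Proposed Approach}

We begin with the two-subspace result \cite[Theorem 1]{ANG}, which is correct as stated and follows directly from \eqref{pair}.

\begin{theorem}\label{two}
Let $(u,v)$ be a principal pair between $S$ and $T$, and let the columns of $Q$ be an orthonormal basis of $\spn(u,v)$. Then
\[
Q^Tx=(u^Tx)\,Q^Tu\quad(x\in S),\qquad Q^Ty=(v^Ty)\,Q^Tv\quad(y\in T),
\]
and $Q^Tu,Q^Tv$ are unit vectors with inner product $u^Tv$.
\end{theorem}

\begin{proof}
The vector $x-(u^Tx)u$ is orthogonal to $u$. It lies in $S$, so it is also orthogonal to $v-\gamma u$. Hence $Q^T$ annihilates it. The case of $y$ is symmetric, and $Q^T$ is an isometry on $\spn(u,v)$.
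\end{proof}

Thus, seen in the $k$th plane, class $k$ is one line and all the other classes share a second line. We keep only the direction perpendicular to the second line. The proof that this works uses nothing but \eqref{pair}.

\begin{theorem}\label{main}
Let $S_1,\dots,S_K$ be independent, with any choice of principal pairs. Put
\[
w_k=(u_k-\gamma_kv_k)/s_k,\qquad W=[w_1\cdots w_K]\in\R^{n\times K}.
\]
\begin{enumerate}
\item[(a)] $W^TS_k$ is the $k$th coordinate axis of $\R^K$. In particular, $W$ preserves independence.
\item[(b)] $\|P^Tx-P^Ty\|\ge s_k\,|u_k^Tx|$ for all $x\in S_k$ and $y\in T_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x\in S_k$ and $y\in T_k$. By \eqref{pair}, $w_k^Ty=0$ and $v_k^Tx=\gamma_ku_k^Tx$. The latter gives $w_k^Tx=s_ku_k^Tx$. For $j\ne k$ we have $x\in T_j$, so $w_j^Tx=0$. Hence $W^Tx=s_k(u_k^Tx)\,e_k$, which is nonzero at $x=u_k$. This proves (a). Since $w_k$ is a unit vector in the column space of $P_k$,
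\[
\|P^T(x-y)\|\ge\|P_k^T(x-y)\|\ge|w_k^T(x-y)|=s_k\,|u_k^Tx|.\qedhere
\]
\end{proof}

Part (a) proves the sufficiency of $2K$ vectors announced in \cite{ANG}, with half as many vectors. The number $K$ is optimal, because $K$ nonzero independent subspaces need $K$ dimensions. If exactly $2K$ columns are wanted, one may repeat each $w_k$. When every class has dimension at least two, one may instead use two principal pairs per class with orthogonal vectors $u_k,u_k'$. The same formula then sends each class onto its own coordinate plane in $\R^{2K}$.

\subsection{Implementation}

Data already projected by $P$ can be repaired without returning to $\R^n$. Since $w_k=P_kP_k^Tw_k$, the coordinate $w_k^Tx$ is the inner product of the block $P_k^Tx$ with the fixed vector $P_k^Tw_k\in\R^2$.

The map $W^T$ annihilates the hyperplane $S_k\cap u_k^\perp$ of $S_k$, as does the projection in Theorem~\ref{two}. For a given finite dataset, the classical construction \cite{HC} avoids losing any nonzero point. Let $R_k$ be the orthogonal projector onto $T_k^\perp$, and replace $w_k$ by $R_kz_k$, where $z_k$ is a standard Gaussian vector in $S_k$. This vector is still orthogonal to $T_k$. For nonzero $x\in S_k$, the functional $z\mapsto x^TR_kz$ on $S_k$ is nonzero, since its value at $x$ is $\|R_kx\|^2>0$. So with probability one, every nonzero data point goes to a nonzero point on the axis of its class. The cost is one least squares problem per class.

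\subsection{Justification}

Part (b) of Theorem~\ref{main} justifies the original matrix $P$ in the following respects.

\begin{proposition}\label{valid}
\begin{enumerate}
\item[(i)] If $x\in S_k$ and $u_k^Tx\ne0$, then $P^Tx\notin P^TT_k$. In particular, fix $P$ and draw finitely many points, each from a density on its class subspace. Almost surely, no projected point is a linear combination of projected points of other classes.
\item[(ii)] The $2K$ claim holds if $K=2$, or if at most one $S_k$ has dimension greater than one.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (i) is immediate from Theorem~\ref{main}(b), as $S_k\cap u_k^\perp$ has measure zero in $S_k$.

For (ii), suppose $\sum_kP^Tx_k=0$ with $x_k\in S_k$. Theorem~\ref{main}(b) with $x=x_k$ and $y=-\sum_{j\ne k}x_j$ gives $u_k^Tx_k=0$ for every $k$. If $K=2$, the two blocks of $P^Tx_1=-P^Tx_2$ are $P_1^Tx_1$ and $-P_2^Tx_2$, and both vanish by Theorem~\ref{two}. In the other case, $x_k=0$ whenever $S_k$ is a line. At most one term of the sum remains, and it must vanish too.
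\end{proof}

The argument in \cite{ANG} starts from the angle between $P_k^Tx$ and $P_k^Ty$, and argues that appending coordinates keeps this angle positive. It omits the case $P_k^Tx=P_k^Ty=0$. There the angle is undefined, and the appended coordinates can be equal and nonzero. Statement (i) recovers the separation outside this case. Independence, however, concerns every vector of $S_k$, and the omitted case does occur.

\section{Analysis of Counterexamples}\label{examples}

\subsection{Qualitative Analysis}

In the first example, two classes collide after projection. By Proposition~\ref{valid}(ii), no counterexample has fewer classes or a smaller ambient dimension.

\begin{proposition}\label{small}
In $\R^5$ let $f=(4e_4+3e_5)/5$ and
\[
S_1=\spn(e_1,e_4),\qquad S_2=\spn(e_2,f),\qquad S_3=\spn(e_1+e_2+e_3).
\]
These subspaces are independent, and their first principal pairs are unique up to sign. The resulting matrix $P$ satisfies $P^Te_1=P^Te_2\ne0$.
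\end{proposition}

\begin{proof}
The five spanning vectors form a basis of $\R^5$, which gives independence.

The space $T_1$ has orthonormal basis $e_2,\ (e_1+e_3)/\sqrt2,\ f$. The projection onto $T_1$ of a unit vector $\alpha e_1+\beta e_4$ has squared length $\frac12\alpha^2+\frac{16}{25}\beta^2$. This is largest exactly at $\pm e_4$, so $(u_1,v_1)=\pm(e_4,f)$.

Likewise, $T_2$ has orthonormal basis $e_1,\ (e_2+e_3)/\sqrt2,\ e_4$, and the same computation for $\alpha e_2+\beta f$ gives $(u_2,v_2)=\pm(f,e_4)$. Finally $T_3=e_3^\perp$, so $u_3$ and $v_3$ are multiples of $e_1+e_2+e_3$ and $e_1+e_2$.

The column space of $P$ is therefore $\spn(e_1+e_2,e_3,e_4,e_5)$. It is orthogonal to $e_1-e_2$ but not to $e_1$.
\end{proof}

The example works unchanged in any larger ambient space. For $K>3$, add the classes $S_k=\spn(e_{k+2})$, $4\le k\le K$, with principal pairs $(e_{k+2},e_4)$. The first three pairs are unchanged, and $e_1-e_2$ is still orthogonal to every plane. Hence the $2K$ claim fails for every $K\ge3$.

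\subsection{Quantitative Analysis}

A dimension count shows that the claim cannot be saved by choosing the principal pairs well, or by assuming general position.

\begin{proposition}\label{generic}
Let $A,B,C\in\R^{15\times5}$. Let $S_1,\dots,S_5$ be spanned by the respective columns $c_1,\dots,c_5$ of $C$, and let $S_6,S_7$ be the column spaces of $A,B$. For almost every $(A,B,C)$, these seven subspaces are independent and no choice of principal pairs makes $P$ preserve independence.
\end{proposition}

\begin{proof}
The polynomial $\det[A\ B\ C]\cdot\det(C^TA)\cdot\det(C^TB)$ equals $1$ at
\[
A=[e_1\cdots e_5],\qquad B=[e_6\cdots e_{10}],\qquad c_i=e_i+e_{5+i}+e_{10+i}.
\]
It is therefore nonzero almost everywhere. Where it is nonzero, the subspaces are independent and $C^T$ is injective on each of them. For $i\le5$, the vector $u_i$ must be a multiple of $c_i$, so $\ker P^T\subseteq\ker C^T$. Hence $P^T$ is also injective on each subspace. The seven images lie in $\R^{14}$ and their dimensions add up to $15$, so they are not independent.
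\end{proof}

Both examples apply to every dataset whose classes span the given subspaces. They also persist when the columns of $P$ are orthonormalized, as in Algorithm~1 of \cite{ANG}.

\section{Conclusion}

The $K$ vectors $u_k-\gamma_kv_k$ send any $K$ independent subspaces onto the coordinate axes, because each is orthogonal to every class but its own. This proves that $2K$ projection vectors, and indeed $K$, suffice for independence preservation. Projection on the full principal planes separates almost every point from the other classes, but for $K\ge3$ it need not preserve independence. These results concern exact subspaces and do not bear on the classification accuracies reported in \cite{ANG}.

\end{document}
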